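# Fill Events Are Not a Forecast: Minimax Regret for Seat Protection Levels When Fares Change

Claude

*Autonomous unpublished manuscript*

We ask how well airline seat protection levels can be learned from fill events alone, as proposed by van Ryzin and McGill (2000), when fares are known but vary from flight to flight. The setting is a single leg with divisible capacity and $k+1\ge3$ fare classes, which book from low to high and have independent, stationary demands. Over $T$ flights with at most $M$ different sets of fares, we show that the smallest achievable worst-case regret is $\sqrt{T\min\{M,k,T^{1/3}\}}$, up to a factor $O(\log kT)$. With about $T^{1/3}$ classes and fare changes, an arbitrarily small fixed percentage increase in the discount fares can force regret of order $T^{2/3}$ on every fill-event procedure. On the same instances, a forecast built from censored sales has regret $O(\sqrt{T\log T})$. The upper bound holds for arbitrary marginal demand distributions. It is an existence result and does not give an efficient algorithm.

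(*Revenue Management*; *Protection Levels*; *Fill Events*; *Distribution Free*; *Minimax Regret*; *Calibration*)

## Introduction

A demand forecast gives an airline protection levels for today's fares, and also the means to recompute them when fares change. Van Ryzin and McGill (2000) showed that the first benefit can be had without a forecast. Their algorithm records which of certain nested *fill events* occurred on each flight. It then moves the protection levels until the frequencies of these events match the fare ratios, as the optimality conditions of Brumelle and McGill (1993) require. Their convergence theorem assumes fixed fares. In their §4.4 they note that pricing and demand both drift, and they conjecture that a tracking version of the algorithm will do reasonably well.

To see what is at stake, take two classes with fare ratio $r$. The optimal protection level solves $P(X_1>\theta)=r$, and each flight tests one point of the distribution of the high-fare demand $X_1$. When $r$ changes, a different point matters. With many classes, each flight tests one boundary in the space of cumulative demands, and new fares call for a new boundary. How much of what was learned about the old boundary can be reused?

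We answer this question for the worst case, up to one logarithmic factor. Demand is kept stationary and fares are announced before each flight, so no change is hidden from the airline. Let $R(T,k,M)$ be the minimax regret of procedures that see only fill events, over $T$ flights with $k$ protection levels and at most $M$ sets of fares. Revenue is measured in units of the full fare times capacity. For $k\ge2$ and $m=\min\{M,k-1,\lfloor T^{1/3}\rfloor\}$, we prove that

$$\frac{\sqrt{mT}}{256}\le R(T,k,M)\le C\sqrt{mT}\,\log(kT).\tag{1}$$

Since $\sqrt{mT}=m\sqrt{T/m}$, the lower bound has the order of $m$ unrelated learning problems of length $T/m$. Thus each of the first $\min\{k,T^{1/3}\}$ fare changes can cost as much as starting over, whatever step sizes, smoothing, or restarts are used. The upper bound shows that this is the full extent of the damage. Further changes cost at most a logarithmic factor, even if every flight has its own fares.

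Earlier work on learning protection levels holds the fares fixed. Kunnumkal and Topaloglu (2009) give a convergent method for discrete demand. Huh and Rusmevichientong (2014) obtain regret of order $\sqrt T$ from censored sales. Agarwal et al. (2024) obtain it up to logarithms, with polynomial dependence on the number of classes and the size of the demand support. For uncensored data, Xie et al. (2024) give horizon-free estimation bounds in a closely related inventory model. Besbes et al. (2015) and Chen et al. (2025) study changes that are hidden from the decision maker, and Balseiro et al. (2019) study transfer between observed contexts in bandit problems. We know of no earlier bound of either kind in (1) for fill events with changing fares.

The lower bound uses the method of Assouad (1983). It embeds a current status problem, whose cube-root estimation rate is classical (Groeneboom and Wellner 1992). The upper bound uses Hart's minimax proof of calibration (Foster and Vohra 1998, Hart 2022), applied to a class of tests in the manner of Rakhlin et al. (2011) and Gupta et al. (2022). The main work is to find a small class of tests that controls revenue for all demand distributions and all fares.

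In §1 we state the model. The lower bound is proved in §2. We construct a procedure in §3 and bound its regret in §4. We compare with forecasting in §5 and conclude in §6.

## 1. Notation, Model, and Optimality Conditions

Throughout, $T\ge2$, $C$ is an absolute constant whose value may change, $\|\cdot\|$ is the supremum norm, and $e_i$ is the $i$th unit vector. Superscripts $n$ index flights. We will use the following count several times. There are at most $(k+2)^L$ nondecreasing sequences of length $k+1$ in $\{0,\dots,L\}$, because such a sequence is determined by when, if ever, it first reaches each positive level.

Capacity is divisible and equal to 1. Classes book in the order $k+1,k,\dots,1$. The demand vector $X=(X_1,\dots,X_{k+1})$ has independent nonnegative components and an unknown law $\mu$. Demand vectors of different flights are independent copies of $X$. Put $S_0=0$ and $S_i=X_1+\dots+X_i$.

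A *ladder* is a set of fares $1=r_1\ge\dots\ge r_{k+1}\ge0$. We identify it with its vector of gaps $p_i=r_i-r_{i+1}$, where $r_{k+2}=0$. Ladders are then exactly the probability vectors on $\{1,\dots,k+1\}$.

Let $\Theta$ be the set of nondecreasing vectors in $[0,1]^k$, with the conventions $\theta_0=0$ and $\theta_{k+1}=1$. Under protection levels $\theta\in\Theta$, the capacity $y_i$ left for classes $1,\dots,i$ satisfies $y_{k+1}=1$ and $y_i=\max\{\theta_i,y_{i+1}-X_{i+1}\}$. Hence

$$y_i(\theta,X)=\max_{i\le j\le k+1}\{\theta_j-(S_j-S_i)\},\qquad 0\le i\le k+1.\tag{2}$$

Expected revenue is

$$V_\mu(p,\theta)=E\sum_{i=1}^{k+1}r_i(y_i-y_{i-1})=E\sum_{i=1}^{k+1}p_i(y_i-y_0).\tag{3}$$

Write $V^*_\mu(p)=\max_{\theta\in\Theta}V_\mu(p,\theta)$, $y=(y_1,\dots,y_{k+1})$, and $Y_\mu(\theta)=Ey(\theta,X)$.

Two consequences of (2) will be used without comment. First, capping demands at 1 changes no $y_i$. Second, replacing $(\theta,X)$ by $(\theta',X')$ changes each $y_i$ by at most $\|\theta-\theta'\|+\sum_j|X_j-X'_j|$, and changes revenue by at most twice this amount.

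For $\theta\in(-\infty,\infty]^k$, the fill events are $A_i=\{S_1>\theta_1,\dots,S_i>\theta_i\}$. They are nested, so observing all of them amounts to observing

$$\tau(\theta,X)=\min\{i\le k:S_i\le\theta_i\},$$

with $\tau=k+1$ if there is no such $i$. Define $[\theta]\in\Theta$ by $[\theta]_i=\min\{1,\max\{0,\theta_1,\dots,\theta_i\}\}$.

A *schedule* is a deterministic sequence of ladders $p^1,\dots,p^T$. On flight $n$, a *fill-event procedure* is told $p^n$. It chooses $\theta^n\in(-\infty,1]^k$, possibly at random, posts the levels $[\theta^n]$, and observes $\tau(\theta^n,X^n)$. It may use its past observations in any way. The capacity-constrained algorithm of van Ryzin and McGill is such a procedure, as are its tracking variants. The *regret* is

$$E\sum_{n=1}^T\big(V^*_\mu(p^n)-V_\mu(p^n,[\theta^n])\big).$$

The quantity $R(T,k,M)$ is the infimum over procedures of the supremum of the regret over all $\mu$ and all schedules with at most $M$ distinct ladders.

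We need the condition of Brumelle and McGill (1993) in a form that allows atoms and a capacity limit, so we include a short proof.

**LEMMA 1.** *Let $\theta\in(-\infty,\infty]^k$, and let $q$ be the law of $\tau(\theta,X)$. Then $V_\mu(q,[\theta])=V^*_\mu(q)$.*

PROOF. Write $\tau=\tau(\theta,X)$ and let $\theta'\in\Theta$. The event $\{\tau=i\}$ depends only on $X_1,\dots,X_i$, while $y_i(\theta',X)$ depends only on the other demands. By (3),

$$V_\mu(q,\theta')=E[y_\tau(\theta',X)-y_0(\theta',X)]\le E\min\{S_\tau,1\}.$$

The inequality holds because $y_\tau-y_0$ is the amount sold to classes $1,\dots,\tau$.

Now take $\theta'=[\theta]$. For $j<\tau$ we have $[\theta]_j\le S_j$, so (2) gives $y_0=\max\{0,y_\tau-S_\tau\}$. Also $\min\{S_\tau,1\}\le[\theta]_\tau\le y_\tau\le1$. Thus $y_\tau-y_0=\min\{S_\tau,1\}$, and the bound is attained. □

## 2. A Lower Bound

Call a demand law *all-or-nothing* if every $X_j$ takes values in $\{0\}\cup[1,\infty)$.

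**THEOREM 1.** *Let $k\ge2$ and $0<\alpha\le1$, and let $m$ be a positive integer with $m\le\min\{k-1,T^{1/3}\}$. There are a schedule with $m$ ladders and a family of $2^m$ all-or-nothing laws such that:*

(a) *Every discount fare is nondecreasing over time and stays in $[1/2,(1+\alpha)/2]$.*

(b) *Every fill-event procedure has regret at least $\alpha\sqrt{mT}/256$ under some law in the family.*

*Part* (b) *holds even if the procedure knows the schedule in advance and may post levels unrelated to the vector $\theta^n$ that it monitors.*

PROOF. *Demands.* Put $\Delta=\frac1{16}\sqrt{m/T}$, so that $\Delta\le1/(16m)$. For a sign vector $v=(v_2,\dots,v_{m+1})$, define $Q_0=1$, $Q_1=1/2$, and

$$Q_s=c_s+v_s\Delta,\qquad c_s=\frac12-\frac{2s-3}{8m},\qquad 2\le s\le m+1.$$

Then $1/2=Q_1>\dots>Q_{m+1}>1/4$. Under $\mu_v$, each $X_j$ with $j\le m+1$ equals 0 with probability $Q_j/Q_{j-1}$ and equals 2 otherwise. Thus $P(S_j=0)=Q_j$. Let $X_{k+1}=2$, and let all remaining demands be zero.

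*Fares.* Divide the flights into consecutive seasons $s=2,\dots,m+1$, each of length at least $\lfloor T/m\rfloor$. In season $s$, set

$$r_2=\dots=r_s=\frac{1+\alpha}2,\qquad r_{s+1}=\dots=r_{k+1}=\rho_s:=\frac{1+\alpha}2-\alpha c_s.$$

Part (a) holds because $c_s$ is decreasing and lies in $(0,1/2)$.

*Losses.* Let $\pi(s,c)$ be the ladder with fare 1 for classes $1,\dots,s$ and fare $1-c$ for the rest. The ladder of season $s$ is $(1-\alpha)\pi(1,1/2)+\alpha\pi(s,c_s)$. Write $Y^v_s(\theta)$ for $Ey_s(\theta,X)$ under $\mu_v$.

Classes $1,\dots,s$ buy at most $y_s$, and they buy nothing on the event $\{S_s=0\}$, which is independent of $y_s$. So for $1\le s\le m+1$,

$$V_{\mu_v}(\pi(s,c),\theta)\le(1-c)(1-Y^v_s)+(1-Q_s)Y^v_s=1-c-(Q_s-c)Y^v_s.$$

Revenue in season $s$ is therefore at most $\rho_s-\alpha v_s\Delta Y^v_s(\theta)$.

Opening all classes earns $\rho_s$. Opening only classes $1,\dots,s$, with no protection among them, earns $1/2$ under $\pi(1,1/2)$ and $1-Q_s$ under $\pi(s,c_s)$. It thus earns $\rho_s-\alpha v_s\Delta$ in season $s$. The loss from posting $\theta$ in that season is consequently at least

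$$\alpha\Delta\,Y^v_s(\theta)\quad\text{if }v_s=1,\qquad\qquad \alpha\Delta\,(1-Y^v_s(\theta))\quad\text{if }v_s=-1.\tag{4}$$

Let $v^s$ be $v$ with its sign at $s$ reversed. Among the demands that determine $y_s$, the reversal affects at most $X_{s+1}$. It changes the law of that demand by at most $8\Delta$ in total variation. Hence

$$|Y^v_s(\theta)-Y^{v^s}_s(\theta)|\le8\Delta\le1/2.\tag{5}$$

*Information.* Suppose the procedure monitors $\theta\in(-\infty,1]^k$. If all coordinates are negative, then $\tau=k+1$ surely. Otherwise let $j$ be the first index with $\theta_j\ge0$. If $S_j=0$, then $\tau=j$. If not, then $S_j\ge2$, all fill events occur, and $\tau=k+1$. So the $k$ fill events together reveal a single Bernoulli variable, with mean $Q_{\min\{j,m+1\}}$.

Let $n_s$ count the flights on which $\min\{j,m+1\}=s$, so that $\sum_sn_s\le T$. Let $P_v$ be the law of all choices and observations, and let $\delta(v,s)$ be the total variation distance between $P_v$ and $P_{v^s}$. The relative entropy between Bernoulli laws with means $a$ and $a'$ is at most $(a-a')^2/(a'(1-a'))$. The chain rule and Pinsker's inequality then give

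$$\delta(v,s)^2\le\tfrac12\cdot\tfrac{16}3(2\Delta)^2E_vn_s\le11\Delta^2E_vn_s.$$

By Jensen's inequality, the average of $\delta(v,s)$ over $v$ and $s$ is at most $\sqrt{11\Delta^2T/m}<1/4$.

*Conclusion.* Fix a flight in season $s$. By (4) and (5), its expected losses under $v$ and $v^s$ sum to at least $\alpha\Delta(1/2-\delta(v,s))$. The regret, averaged over $v$, is therefore at least

$$m\lfloor T/m\rfloor\cdot\frac{\alpha\Delta}2\cdot\frac14\ \ge\ \frac{\alpha\Delta T}{16}=\frac{\alpha\sqrt{mT}}{256}.\qquad\square$$

Neither atoms nor tied fares are essential. Add to the demands a vector $\xi$ of independent uniform variables on $[0,\eta]$, and put $j=\tau(\theta,\xi)$. The new observation equals $j$ if $j\le k$ and the unperturbed $S_j$ is zero, and equals $k+1$ otherwise. It can thus be simulated from one observation in the original example. Likewise, lower each discount fare $r_i$ by $i\eta$. As $\eta\to0$, all revenues converge uniformly to their original values.

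Part (b) therefore holds, with 257 in place of 256, for strictly decreasing fares and for demands with bounded support and bounded densities. The example depends on $T$, and we make no claim that the density bounds are uniform in $T$.

## 3. An Adaptive Procedure

By Lemma 1, the aim on flight $n$ is to make the observed index have law $p^n$. We construct a procedure whose indices imitate draws from $p^n$ on every test in a given class.

In this section and the next, all fares are multiples of $1/T$. Rounding fares up to this grid changes the regret by at most 2 and creates no additional ladders.

A *plan* is a vector $z\in[-1,T+1]^k$. To carry it out, round each $z_i$ independently to an adjacent integer $L_i$ with mean $z_i$, much as in §4.2 of van Ryzin and McGill. Put $\phi_i=L_i/T$ if $L_i\le T$, and $\phi_i=\infty$ if $L_i=T+1$. Monitor $\theta_i=\min\{\phi_i,1\}$ and post $[\theta]=[\phi]$. From the observation, compute

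$$\sigma:=\tau(\phi,X)=\min\big(\{\tau(\theta,X)\}\cup\{i:L_i=T+1\}\big).$$

The *nominal levels* $\bar\theta=[z/T]$ are fixed before the rounding, and $\|\bar\theta-[\phi]\|\le1/T$.

Label the distinct ladders $1,2,\dots$ in order of first appearance, and let $s^n\le M$ be the label of $p^n$. A *test* is a function $g$ of $u^n=(s^n,p^n,\bar\theta^n)$ with values in $[0,1]^{k+1}$. For a class $\mathcal G$ of tests, define

$$Z_g=\sum_{n=1}^T(p^n-e_{\sigma^n})\cdot g(u^n),\qquad\Psi(\mathcal G)=\sup_{g\in\mathcal G}|Z_g|.$$

Say that $\mathcal G$ has *complexity at most* $D\ge1$ if, for every $w\in(0,1]$, it can be covered by at most $e^{D/w}$ sets of diameter at most $w$ in the supremum norm.

We use Dudley's inequality in the following form (see Boucheron et al. 2013, Chapter 13).

**LEMMA 2.** *Let $(Z_g)$ be a separable process on a totally bounded pseudometric space with distance $d$, diameter $d_0$, and covering numbers $N(w)$. Suppose that $Ee^{\lambda(Z_g-Z_{g'})}\le e^{\lambda^2d(g,g')^2/2}$ for all $\lambda,g,g'$. Then for any $g_0$,*

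$$E\sup_g|Z_g-Z_{g_0}|\le C\int_0^{d_0}\sqrt{\log N(w)}\,dw.$$

**LEMMA 3.** *If $\mathcal G$ has complexity at most $D$, there is a randomized rule for choosing plans such that $E\Psi(\mathcal G)\le C\sqrt{DT}$ for every schedule with at most $M$ ladders and every fixed sequence of demand vectors.*

PROOF. The index $\sigma$ depends on $X$ only through the *type* $(\min\{\lceil TS_i\rceil,T+1\})_{i\le k}$. A *scenario* is a schedule with at most $M$ ladders together with $T$ types. The set $\Omega$ of scenarios is finite.

First suppose that the scenario is drawn from a known prior. Let $\mathcal F_{n-1}$ be generated by $p^1,\dots,p^n$ and by the roundings and indices of the first $n-1$ flights. Choose $z_1,\dots,z_k$ in turn so that

$$P(\sigma^n>i\mid\mathcal F_{n-1})=r^n_{i+1},\qquad i=1,\dots,k.\tag{6}$$

This is possible by the intermediate value theorem. The left side depends only on $z_1,\dots,z_i$ and is continuous in $z_i$. It equals $r^n_i$ at $z_i=-1$ and equals 0 at $z_i=T+1$.

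Under this rule $u^n$ is $\mathcal F_{n-1}$-measurable, and $\sigma^n$ has conditional law $p^n$. So $Z_g-Z_{g'}$ is a sum of $T$ martingale differences, each bounded by $2\|g-g'\|$. By Hoeffding's lemma, Lemma 2 applies with $d=2\sqrt T\|g-g'\|$. The process is separable because it is Lipschitz in $g$. Since $E|Z_{g_0}|\le\sqrt T$,

$$E\Psi(\mathcal G)\le\sqrt T+C\sqrt T\int_0^1\sqrt{D/w}\,dw\le C\sqrt{DT}=:B.$$

We now remove the prior. To each rule assign the vector in $\mathbb R^\Omega$ that lists its values of $E\Psi(\mathcal G)$ in the different scenarios. These vectors form a convex set, since one may randomize among rules at the outset. Suppose this set missed the open convex set $\{x:x_\omega<B+1\text{ for all }\omega\}$. A separating hyperplane would have a nonnegative normal. After normalization, it would give a prior under which every rule has $E\Psi(\mathcal G)\ge B+1$, which contradicts the bound just proved. □

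## 4. Proof of the Upper Bound

Let $q$ be the true law of the index under the chosen vector $\phi$. By Lemma 1, the loss on a flight with ladder $p$ is

$$\big(V^*_\mu(p)-V^*_\mu(q)\big)+\big(V_\mu(q,[\phi])-V_\mu(p,[\phi])\big).\tag{7}$$

Lemma 4 supplies tests for the second term, and Lemmas 5–7 supply tests for the first.

Put $\hat X_j=\min\{X_j,1\}$, with means $d_j$ and partial sums $\hat S_j$. Let $b=2+2\log T$. Let $\ell$ be the first index with $d_1+\dots+d_\ell\ge b$, or $k+1$ if there is none. In either case $d_1+\dots+d_\ell\le b+1$. Applying Markov's inequality and the bound $Ee^{\lambda\hat X_j}\le\exp((e^\lambda-1)d_j)$ with $\lambda=\pm1$, we obtain

$$P(\hat S_\ell>4b)\le1/T,\qquad\text{and}\qquad P(\hat S_\ell\le1)\le1/T\ \text{ if }\ell\le k.\tag{8}$$

**LEMMA 4.** *There is a class $\mathcal H$ of 1-Lipschitz maps from $\Theta$ to $[0,1]^{k+1}$, of complexity at most $C\log^2(kT)$, with the following property. For every $\mu$ there is an average $h_\mu$ of members of $\mathcal H$ such that, for every ladder $p$ and every $\phi\in(-\infty,\infty]^k$,*

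$$V_\mu(q,[\phi])-V_\mu(p,[\phi])\le(q-p)\cdot h_\mu([\phi])+2/T,$$

*where $q$ is the law of $\tau(\phi,X)$.*

PROOF. For $x\in[0,1]^{k+1}$, put $\tilde x_j=x_j$ if $x_1+\dots+x_{j-1}\le4b+1$, and $\tilde x_j=1$ otherwise. Let $\mathcal H$ consist of the maps $\theta\mapsto y(\theta,\tilde x)$.

The vector $\tilde x$ consists of an initial segment with sum at most $4b+2$, followed by ones. Group these vectors by the length of the segment and by its partial sums rounded down to multiples of $w/2$. There are at most $(k+2)^{1+2(4b+2)/w}$ groups. By (2), each gives a set of maps of diameter at most $w$. This proves the complexity bound.

Since $\tilde x\ge x$, we have $y_i(\theta,\tilde x)\le y_i(\theta,x)$, with equality if $\theta_i=1$. Equality also holds if $x_1+\dots+x_i\le4b$. Indeed, a maximizing $j$ in (2) for the demand vector $x$ has $x_{i+1}+\dots+x_j\le1$, so its term is unchanged.

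Let $h_\mu$ be the average of these maps over $x=\hat X$. Put $\theta=[\phi]$ and $\gamma=Y_\mu(\theta)-h_\mu(\theta)\in[0,1]^{k+1}$. By (8), $\gamma_i\le1/T$ for $i\le\ell$. Also $\gamma_i=0$ when $\theta_i=1$, which includes $i=k+1$.

For any other $i$, the event $\tau(\phi,X)=i$ forces $\hat S_\ell\le S_i\le\phi_i<1$. By (8), these indices have total $q$-probability at most $1/T$. Hence $q\cdot\gamma\le2/T$, while $p\cdot\gamma\ge0$. The left side of the claimed inequality equals $(q-p)\cdot Y_\mu(\theta)$, so the result follows. □

We turn to the first term of (7). If $\theta_\nu(p)$ is optimal for a law $\nu$ and ladder $p$, then (3) gives

$$V^*_\nu(p)-V^*_\nu(q)\le(p-q)\cdot g_\nu(p),\qquad g_\nu(p):=Y_\nu(\theta_\nu(p)).\tag{9}$$

A tiny change in demand *probabilities* can move $g_\nu$ by a constant, as in §2. The next lemma shows that $g_\nu$ is nevertheless stable under proportional changes in demand *sizes*, uniformly in the ladder and in $k$.

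**LEMMA 5.** *For laws $\nu$ with bounded demands and atomless $X_1$, optimal levels $\theta_\nu(p)$ can be selected so that:*

(a) *Classes with equal fares face the same protection level.*

(b) *If $\nu$ and $\nu'$ can be coupled with $e^{-w}X_j\le X'_j\le e^wX_j$ for all $j$, where $w\le1$, then $\|g_\nu-g_{\nu'}\|\le3w$.*

PROOF. Define

$$F_1(x)=P(X_1>x),\qquad F_{i+1}(x)=E\min\{F_i(x-X_{i+1}),r_{i+1}\},\tag{10}$$

and let $a_i=\min\{x\ge0:F_i(x)\le r_{i+1}\}$. Let $A_i$ be the fill events of $a$, with $A_0$ the sure event. We claim that $F_i(x)=P(A_{i-1},S_i>x)$ and $P(A_i)=r_{i+1}$.

Suppose the first identity holds for $i$ and that $P(A_{i-1})=r_i$. Because $S_i$ is bounded and atomless, $F_i$ falls continuously from $F_i(0)=r_i$ to 0. Thus $P(A_i)=F_i(a_i)=r_{i+1}$, and $P(A_i,S_i>x)=\min\{F_i(x),r_{i+1}\}$. Independence gives the first identity for $i+1$, and the claim follows by induction.

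By Lemma 1, $\theta_\nu(p)=[a]$ is optimal. If $r_i=r_{i+1}$, then $a_i=0$ and $[a]_i=[a]_{i-1}$. This proves (a).

By induction in (10), increasing demands increases every $F_i$, and hence every $a_i$. Multiplying all demands by a constant multiplies $a$ by that constant. In (b) we therefore have $e^{-w}a\le a'\le e^wa$, and so $\|[a]-[a']\|\le w$.

For fixed levels, a maximizing $j$ in (2) has $S_j-S_i\le1$. Exchanging $X$ and $X'$ therefore changes $y_i$ by at most $e^w-1\le2w$. Adding the two effects proves (b). □

Call a class *active* if its demand is not almost surely zero.

**LEMMA 6.** *For $1\le K\le k+1$ there is a class $\mathcal G_K$ of functions of the ladder, of complexity at most $CK\log^2(kT)$, with the following property. If $\mu$ has at most $K$ active classes, then some $g\in\mathcal G_K$ satisfies*

$$V^*_\mu(p)-V^*_\mu(q)\le(p-q)\cdot g(p)+C/T\qquad\text{for all ladders }p,q.$$

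PROOF. Put $N=(k+1)T$, and consider the finite family of laws $\nu$ formed as follows. Choose $K$ classes. Give each of them a demand that is uniform on a list of $N$ numbers from $\{0,1/N,\dots,1\}$, with repetitions allowed. Give the other classes zero demand. Finally, add to class 1 an independent uniform variable on $[0,1/T]$. Let $\mathcal G_K$ consist of the corresponding maps $g_\nu$ from Lemma 5.

Given $\mu$, write $\hat X_j$ as its quantile function evaluated at a uniform variable. Round the argument up, and the value down, to multiples of $1/N$. This changes $\hat X_j$ by at most $2/N$ in mean absolute value. We obtain a law $\nu$ in the family with $|V^*_\nu(p)-V^*_\mu(p)|\le6/T$ for every $p$. The stated inequality now follows from (9).

To bound the complexity, divide the possible list entries among the cells $\{0\}$ and $(e^{-(t+1)w},e^{-tw}]$, for integers $0\le t\le(\log N)/w$. Group the laws by the $K$ chosen classes and by the number of entries of each list in each cell. There are at most

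$$(k+1)^K(N+1)^{K(2+(\log N)/w)}$$

groups. Two laws in one group can be coupled as in Lemma 5(b), by matching entries within cells and using the same added uniform variable. Each group thus has diameter at most $3w$, which gives the complexity bound. □

The last lemma limits the number of classes that matter, simultaneously for all ladders.

**LEMMA 7.** *For every $\mu$ there is a law $\mu'$ with at most $3T^{1/3}$ active classes such that $|V^*_\mu(p)-V^*_{\mu'}(p)|\le CT^{-1/3}\log T$ for all $p$.*

PROOF. Cap demands at 1. If $\ell\le k$, set the demands of classes $\ell+1,\dots,k+1$ to zero. This cannot raise the optimal revenue, since those classes could have been closed. For fixed levels, it lowers no $y_i$, and it raises $y_0$ by at most $\max\{0,1-\hat S_\ell\}$. By (3) and (8), it lowers the optimal revenue by at most $1/T$.

Next add to class 1 an independent uniform variable on $[0,1/T]$, and call the resulting law $\nu$. Then $|V^*_\nu-V^*_\mu|\le3/T$.

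Let $\epsilon=(b+1)T^{-1/3}$. Divide $1,\dots,\ell$ into consecutive blocks. Each block starts at the first unassigned class and takes further classes for as long as the sum of its $d_j$ stays at most $\epsilon$. Two adjacent blocks have combined sum above $\epsilon$, so there are at most $2T^{1/3}+1$ blocks. Form $\mu'$ from $\nu$ by moving all the demand of each block to its first class.

Given $p$, let $p'$ raise each fare in a block to the fare of the block's first class. The fare ranges of the blocks sum to at most 1. Within a block, the classes whose fares change have total expected sales at most $\epsilon$. Therefore $0\le V^*_\nu(p')-V^*_\nu(p)\le\epsilon$.

It remains to show that $V^*_\nu(p')=V^*_{\mu'}(p)$. If all classes of each block face a common level, each block behaves as a single class, and $V_\nu(p',\theta)=V_{\mu'}(p,\theta)$. Both problems have optimal levels of this form. For the first, this is Lemma 5(a). For the second, the levels faced by the emptied classes can be lowered without effect. □

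We can now prove the upper bound.

**THEOREM 2.** *Let $k,M\ge1$ and $T\ge2$, and put $\bar m=\min\{M,k,T^{1/3}\}$. There is a fill-event procedure, depending only on $(T,k,M)$, whose regret is at most $C\sqrt{\bar mT}\log(kT)$ for every law with independent nonnegative demands and every schedule with at most $M$ distinct ladders.*

PROOF. We first choose a class $\mathcal G$ of complexity at most $C\bar m\log^2(kT)$ and a number $\epsilon$ with $\epsilon T\le C\sqrt{\bar mT}\log(kT)$. They will be such that, for each law and schedule, some $g\in\mathcal G$ satisfies

$$V^*_\mu(p^n)-V^*_\mu(q)\le(p^n-q)\cdot g(u^n)+\epsilon\qquad\text{for all }n\text{ and }q.\tag{11}$$

- If $\bar m=M$, take all maps from the label $s^n$ to nondecreasing vectors in $[0,1]^{k+1}$. Rounding down to multiples of $w$ shows that the complexity is at most $M\log(k+2)$. By (9), we may take $\epsilon=0$.
- If $\bar m=k$, take $\mathcal G_{k+1}$ and $\epsilon=C/T$, by Lemma 6.
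- If $\bar m=T^{1/3}$, take $\mathcal G_K$ with $K=\min\{k+1,\lfloor3T^{1/3}\rfloor\}$ and $\epsilon=CT^{-1/3}\log T$, by Lemmas 6 and 7.

Regard the members of $\mathcal H$ as tests evaluated at the nominal levels, and use the rule of Lemma 3 for $\mathcal G\cup\mathcal H$. This class also has complexity at most $C\bar m\log^2(kT)$. Conditioning on the demand sequence gives

$$E\Psi(\mathcal G\cup\mathcal H)\le C\sqrt{\bar mT}\log(kT).$$

Let $q^n$ be the law of $\tau(\phi^n,X)$ for $X\sim\mu$, with $\phi^n$ held fixed. Combine (7), (11), Lemma 4, and the bound $\|\bar\theta^n-[\phi^n]\|\le1/T$. The loss on flight $n$ is then at most

$$(p^n-q^n)\cdot\big(g(u^n)-h_\mu(\bar\theta^n)\big)+\epsilon+4/T.$$

The demand $X^n$ is independent of $(u^n,\phi^n)$, so replacing $q^n$ by $e_{\sigma^n}$ does not change the expectation of this expression. Now sum over $n$. Since $h_\mu$ is an average of members of $\mathcal H$, the regret is at most $2E\Psi(\mathcal G\cup\mathcal H)+\epsilon T+4$. Rounding the fares adds at most 2. □

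Theorem 2 and Theorem 1 with $\alpha=1$ together prove (1).

Two comments are in order. First, Theorem 2 needs no densities, bounded supports, or curvature at the optimum. For fixed $k$ it gives regret $O(\sqrt T\log T)$ however often the fares change. Second, the rule (6) is explicit for a given prior, but the worst-case procedure comes from a separation argument. We do not claim that it can be computed efficiently, or that a Robbins–Monro recursion matches it.

## 5. Comparison with Forecasting

To attribute the loss in Theorem 1 to the fill events, we check that richer data avoid it. Part (a) below is a routine uniform convergence bound; see Xie et al. (2024) for sharper bounds of this kind for base-stock policies.

**PROPOSITION 1.** *For every schedule, regret at most $C\sqrt{T\log(k+2)}$ is achievable*

(a) *for every demand law, if past demands are observed;*

(b) *for every all-or-nothing law, if only past sales by class are observed.*

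PROOF. (a) On each flight after the first, maximize the average revenue of the past demand vectors at the current fares. The functions $X\mapsto y_i(\theta,X)$, indexed by $(i,\theta)$, fall into at most $(k+2)^{1+1/w}$ groups of diameter at most $w$. By Hoeffding's lemma and Lemma 2, the largest error in their sample means after $n$ flights has expectation at most $C\sqrt{\log(k+2)/n}$. By (3), the loss on the next flight is at most four times this error, whatever its ladder. Sum over $n$.

(b) Replace each level $\theta_i$ in (a) by $(1-1/T)\theta_i+i/((k+1)T)$. This costs at most $2/T$ per flight. Every class is now offered a positive amount of capacity, so its sales are positive exactly when its demand is. The sales therefore reveal $\hat X$, which is all that (a) uses. □

Take $m=\lfloor T^{1/3}\rfloor$, $k=m+1$, and $\alpha=0.01$ in Theorem 1. No fare ever falls, and none rises by more than 1% over the whole horizon. Every fill-event procedure then has worst-case regret of order at least $T^{2/3}$, while a forecast from sales has regret $O(\sqrt{T\log T})$ on the same family.

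The reason is visible in the proof of Theorem 1. One sales record carries information about every $Q_s$ at once, whereas one set of fill events carries information about only one of them.

## 6. Conclusions

When fares change, the worst-case cost of relying on fill events is governed by $\min\{M,k,T^{1/3}\}$. With a bounded number of classes or of fare ladders, square-root regret remains attainable up to a logarithm. With many of both it does not, and no tracking version of the van Ryzin–McGill algorithm can repair this without using other data.

These are minimax statements. The hard instances use lumpy demand, and they do not show that tracking performs badly for smooth demand such as that in van Ryzin and McGill's simulations. We leave open whether the logarithm in (1) can be removed, whether an efficient procedure attains the bound, and whether Proposition 1(b) extends to all demand laws.
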